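\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{tikz}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}

\title{mDAGs with Arbitrarily Weak Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct hidden variable DAG models that are not equivalent to any
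latent-free DAG model, and yet come arbitrarily close to every distribution
on every finite state-space. With $\ell$ latent variables their worst-case
total variation error has order $\ell^{-1/2}$. This order is the smallest
possible among models that exclude a distribution with at most three atoms.
\end{abstract}

\section{Introduction}

An mDAG $\G$ is a hypergraph representing a directed acyclic graph (DAG) with
unrestricted latent variables, and its \emph{marginal model} $\M(\G)$ consists
of the observed distributions that it can generate \citep{evans16}. For
discrete variables, \citet{evans23} established a dichotomy. Either $\M(\G)$
is the model of a DAG without latent variables, or it has a non-trivial
inequality constraint: some distribution satisfies all of its equality
constraints and still lies outside it.

Later work has asked which graphs fall on each side. \citet{khanna24} combine
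the dichotomy with a criterion of \citet{henson14} to classify all but three
of the mDAGs on four vertices. \citet{ansanelli25} give evidence that
inequalities become ubiquitous in larger graphs, and \citet{sachs26} derive
complete lists of constraints for a class of models.

An inequality is useful for model selection only if it can be violated by an
appreciable amount, so it is natural to seek a quantitative form of the
dichotomy. If $\G$ is not equivalent to a DAG, must some distribution satisfy
its equalities and lie at distance at least $c$ from $\M(\G)$, for an absolute
constant $c>0$? To give this statement its best chance, we let the state-space
be chosen freely. For a graph without equality constraints, the relevant
quantity is then the \emph{gap}
\[
 \Delta(\G)=\sup_{\X_V\text{ finite}}\;\sup_{p}\;\inf_{q\in\M(\G)}\|p-q\|,
\]
where $p$ ranges over all distributions on $\X_V$ and
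$\|p-q\|=\sup_E|p(E)-q(E)|$ is the total variation distance.

The familiar examples suggest that one could even take $c=1$. The instrumental
variable model and the triangle both have gap 1. So does every unsaturated
mDAG that has no directed edges or at most three vertices (Section
\ref{sec:link}). We know of no earlier mDAG that has been shown to satisfy
$0<\Delta(\G)<1$.

We show that no positive constant works. Write
\[
 \eps_m=\binom{2m}{m}4^{-m}\le\frac1{\sqrt{\pi m}}.
\]

\begin{thm}\label{thm:main}
For each $m\ge1$ there is an mDAG $\G_m$, with $2m+2$ vertices and $2m+1$
bidirected facets, for which the following hold on every finite state-space.
\begin{enumerate}[(i)]
\item $\M(\G_m)$ has non-empty interior in the simplex, and so has no equality
constraints.
\item For every distribution $p$ there is $q\in\M(\G_m)$ with
$q\ge(1-\eps_m)\,p$ pointwise. In particular, $\|p-q\|\le\eps_m$.
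\item If every variable has at least two states, then some distribution is at
distance at least $1/(400\sqrt{2m+1})$ from $\M(\G_m)$, and $\M(\G_m)$ is not
the model of any DAG.
\end{enumerate}
Hence $\Delta(\G_m)=\Theta(m^{-1/2})$.
\end{thm}

The substance of (ii) is that it does not depend on the state-space. It comes
from an exact statement: every distribution, however many states it has, is a
mixture of just two members of $\M(\G_m)$. The distribution in (iii) has three
atoms, and for constraints of this kind the rate cannot be improved.

\begin{thm}\label{thm:lower}
Let $\G$ be an mDAG with $\ell$ facets, counting singleton facets, and fix a
finite state-space. If some distribution with at most three atoms is outside
$\M(\G)$, then some distribution is at distance at least $1/(400\sqrt\ell)$
from $\M(\G)$.
\end{thm}

The construction also shows that no interval of values is forbidden.

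\begin{thm}\label{thm:dense}
The gaps of mDAGs without equality constraints are dense in $[0,1]$.
\end{thm}

Section \ref{sec:basic} gives definitions and introduces the graphs $\G_m$.
Section \ref{sec:upper} shows how they approximate an arbitrary distribution.
In Section \ref{sec:lower} we derive an inequality that they satisfy, prove
the three theorems, and draw consequences for testing. Section \ref{sec:cont}
shows that allowing arbitrary standard Borel state-spaces costs at most a
logarithmic factor in total variation.

\section{Basic concepts for mDAGs}\label{sec:basic}

\begin{dfn}
An \emph{mDAG} $\G$ consists of a DAG on a finite set $V$ and a family of
subsets of $V$, its \emph{(bidirected) faces}. The family contains all
singletons and is closed under taking subsets. The maximal faces are called
\emph{facets}, and $\pa(v)$ is the set of parents of $v$.
\end{dfn}

Each vertex $v$ carries a variable $X_v$ with values in $\X_v$. An element of
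$\X_V=\prod_v\X_v$ is a \emph{state}. The sets $\X_v$ are finite unless we say
otherwise.

\subsection{Marginal models}

\begin{dfn}
The \emph{marginal model} $\M(\G)$ is the set of distributions of $X_V$
obtained from equations
\begin{equation}\label{eqn:sem}
 X_v=f_v\big(X_{\pa(v)},\,(U_F)_{F\ni v}\big),\qquad v\in V,
\end{equation}
where the $f_v$ are measurable and the latent variables $U_F$, one for each
facet $F$, are independent. The model is \emph{saturated} if it contains every
distribution. We say that $\G$ has \emph{no equality constraints} if $\M(\G)$
has non-empty interior in the simplex for every finite state-space.
\end{dfn}

This agrees with the definition through the canonical DAG in \citet{evans23},
since private noise at $v$ can be made part of any $U_F$ with $v\in F$. In the
same way we may \emph{attach} a new independent random variable to any face,
and every vertex of that face then \emph{sees} it.

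We use two known facts about finite state-spaces.
\begin{enumerate}[(F1)]
\item Every member of $\M(\G)$ has a representation \eqref{eqn:sem} in which
each $U_F$ takes finitely many values \citep{rosset18}.
\item If every pair of vertices is a face, then $\G$ has no equality
constraints. Indeed, \citet{evans18} proves that a marginal model, which is
semi-algebraic, has the same dimension as the corresponding nested Markov
model. The nested model of a complete bidirected graph is the whole simplex,
and further edges or faces only enlarge $\M(\G)$.
\end{enumerate}

\subsection{Linked states}\label{sec:link}

\begin{dfn}
For distinct states $x,y$, let
\[
 R(x,y)=\{v: x_v\ne y_v \text{ and } x_{\pa(v)}=y_{\pa(v)}\}.
\]
A facet $F$ \emph{links} $x$ and $y$ if $R(x,y)\subseteq F$.
\end{dfn}

\begin{lem}\label{lem:link}
If two configurations of the latent variables differ only in $U_F$, and they
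produce distinct states $x$ and $y$, then $F$ links $x$ and $y$.
\end{lem}

\begin{proof}
If $v\notin F$ and $x_{\pa(v)}=y_{\pa(v)}$, then $f_v$ has the same arguments
in both configurations, so $x_v=y_v$.
\end{proof}

A pair of states that no facet links corresponds to an induced subgraph with
no common ancestor. Such subgraphs are a standard source of constraints; see
for example \citet{khanna24}. These constraints always reach full strength on
large state-spaces. We show this with the inequality of \citet{finner92},
which is also applied to networks by \citet{renou19}.

\begin{prop}\label{prop:one}
If, on some state-space, there are two states that no facet links, then
$\Delta(\G)=1$.
\end{prop}

\begin{proof}
Let $J$ be the set of vertices at which the two states differ. Then $R=R(x,y)$
consists of the vertices of $J$ with no parent in $J$. It is not a face, so
$r=|R|\ge2$. For $1\le k\le K$ let $z^k$ be the state equal to $k$ on $J$ and
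to $0$ elsewhere, and let $p$ be uniform on these states.

Take $q\in\M(\G)$. For $v\in R$ let $Y_v$ be the value of $f_v$ when all the
parents of $v$ are set to 0, so that $X_V=z^k$ implies $Y_v=k$. Finner's
inequality says that if $r$ events are determined by independent variables,
and each variable is used by at most $r-1$ of them, then the probability of
their intersection is at most the product of their probabilities raised to the
power $1/(r-1)$. Thus $q(z^k)^{r-1}\le\prod_{v\in R}P(Y_v=k)$, and by
H\"older's inequality
\[
 1-\|p-q\|=\sum_k\min\{K^{-1},q(z^k)\}
 \le K^{-1/r}\sum_k\prod_{v\in R}P(Y_v=k)^{1/r}\le K^{-1/r}.
\]
Now let $K\to\infty$.
\end{proof}

\begin{rmk}\label{rmk:small}
Suppose instead that every pair of states is linked, on every state-space. If
$\G$ has no directed edges, then $V$ is a face and the model is saturated.

The model is also saturated if $|V|\le3$. Any two vertices are joined by a
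directed edge or a face, which settles $|V|\le2$. Suppose that $V=\{u,v,w\}$
and $u\to v$. If $u\to w$ or $\{u,w\}$ is a face, then $X_u$ can be generated
so that both other vertices know it. Otherwise $w\to u$, and by acyclicity
either $w\to v$ or $\{v,w\}$ is a face, so the same is true of $X_w$. The
remaining pair can then generate any conditional distribution. Hence the gap
is always 0 or 1 in both classes.
\end{rmk}

\subsection{The graphs}

\begin{dfn}
Let $A$ and $C$ be disjoint sets of $m$ vertices, and let
$V=A\cup C\cup\{b,d\}$. The mDAG $\G_m$ has the directed edges $a\to b$ for
$a\in A$ and $c\to d$ for $c\in C$. Its facets are
\[
 A\cup C\qquad\text{and}\qquad V\setminus\{v\}\quad(v\in A\cup C).
\]
\end{dfn}

Figure \ref{fig:G1} shows the case $m=1$. Theorem \ref{thm:main} gives
$0<\Delta(\G_1)\le\frac12$, and by Remark \ref{rmk:small} no graph with fewer
vertices has a gap strictly between 0 and 1.

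\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
 ob/.style={circle, draw, thick, minimum size=7mm, inner sep=0.5mm},
 la/.style={circle, fill=red, inner sep=0.8mm}]
 \node[ob] (a) at (-1.5,2) {$a$};
 \node[ob] (c) at (1.5,2) {$c$};
 \node[ob] (b) at (-1.5,0) {$b$};
 \node[ob] (d) at (1.5,0) {$d$};
 \node[la] (u) at (0,2.5) {};
 \node[la] (k) at (-0.55,1.1) {};
 \node[la] (l) at (0.55,1.1) {};
 \draw[->, very thick, blue] (a) -- (b);
 \draw[->, very thick, blue] (c) -- (d);
 \foreach \x/\y in {u/a,u/c,k/a,k/b,k/d,l/c,l/b,l/d}
   \draw[->, very thick, red] (\x) -- (\y);
\end{tikzpicture}
\caption{The mDAG $\G_1$, with facets $\{a,c\}$, $\{a,b,d\}$ and $\{b,c,d\}$.}
\label{fig:G1}
\end{figure}

\begin{exm}\label{exm:three}
Let $x^0$ be the state of $\G_m$ that is 0 everywhere. Let $x^1$ be the
indicator of $A\cup\{d\}$, and $x^2$ the indicator of $C\cup\{b\}$. Then
\[
 R(x^0,x^1)=A\cup\{d\},\qquad R(x^0,x^2)=C\cup\{b\},\qquad
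 R(x^1,x^2)=A\cup C.
\]
Each of these sets is a face, but the union of any two is not. So each pair of
states is linked, but no facet links more than one pair.
\end{exm}

\section{Every distribution is close to the model}\label{sec:upper}

The vertices $b$ and $d$ share a latent variable, so they can generate any
conditional distribution once they both know $(X_A,X_C)$. The difficulty is
that each observes only half of this pair. We let them recover the other half
from a random key. Passing information through an observed variable with a
latent key is an idea that appears in \citet{evans21} and, for continuous
treatments, in \citet{gunsilius21}.

\subsection{Codes}

In this subsection the state-spaces may be any standard Borel spaces.

\begin{dfn}
Let $(S,T)$ have distribution $\nu$. A \emph{code for $\nu$ with error $\eta$}
consists of a \emph{key} $W$, independent of $S$, and measurable maps $e$ and
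$g$ with the following property. If $T'=e(S,W)$ and $S'=g(T',W)$, then the
distribution of $(S,T',S')$ is within $\eta$ of that of $(S,T,S)$. A
\emph{reverse code} is defined by exchanging the roles of $S$ and $T$.
\end{dfn}

\begin{lem}\label{lem:code}
If the distribution of $(X_A,X_C)$ under $p$ has a code or a reverse code with
error $\eta$, then there is $q\in\M(\G_m)$ with $\|p-q\|\le\eta$.
\end{lem}

\begin{proof}
By the symmetry of $\G_m$ it is enough to treat a code. Choose maps $h_b,h_d$
such that, for $Q$ uniform on $(0,1)$, the pair $(h_b,h_d)(s,t,Q)$ has the
conditional distribution of $(X_b,X_d)$ given $(X_A,X_C)=(s,t)$. Attach $S$ to
the face $A\cup C$, and $(W,Q)$ to the face $C\cup\{b,d\}$. Set
\begin{align*}
 X_A&=S, & X_b&=h_b\big(X_A,\,e(X_A,W),\,Q\big),\\
 X_C&=e(S,W), & X_d&=h_d\big(g(X_C,W),\,X_C,\,Q\big).
\end{align*}
These equations have the form \eqref{eqn:sem}. They express $X_V$ as a
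function of $(S,T',S')$ and the independent variable $Q$. The same function,
applied to $(S,T,S)$ and $Q$, has distribution $p$.
\end{proof}

\subsection{One shared bit is enough}

A given $\nu$ need not have an exact code in either direction. However, it can
always be split into one part for each direction. The factorization
\eqref{eqn:kkt} below is the case of bipartite matchings in the theory of
antiblocking pairs of \citet{csiszar90}; we derive it directly.

\begin{prop}\label{prop:mix}
On a finite state-space, every distribution $p$ can be written as
$\lambda q_1+(1-\lambda)q_2$ with $q_1,q_2\in\M(\G_m)$ and $\lambda\in[0,1]$.
\end{prop}

\begin{proof}
Let $\nu(s,t)$ be the distribution of $(X_A,X_C)$ under $p$. Consider the
non-negative matrices $\sigma(s,t)$ that vanish off the support of $\nu$ and
have all row and column sums at most 1. Choose one that maximizes
\[
 \sum_{\nu(s,t)>0}\nu(s,t)\log\sigma(s,t).
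\]
The maximum is attained and finite, so $\sigma$ is positive on the support of
$\nu$. The constraints are linear, so the Karush--Kuhn--Tucker conditions
supply multipliers $\beta(s),\gamma(t)\ge0$ such that
\begin{equation}\label{eqn:kkt}
 \nu(s,t)=\big(\beta(s)+\gamma(t)\big)\,\sigma(s,t)\qquad\text{for all }s,t.
\end{equation}
Moreover, row $s$ of $\sigma$ sums to 1 if $\beta(s)>0$, and column $t$ sums
to 1 if $\gamma(t)>0$. Put $\lambda=\sum_s\beta(s)$. Summing \eqref{eqn:kkt}
gives $\sum_t\gamma(t)=1-\lambda$. Thus $\nu=\lambda\nu_1+(1-\lambda)\nu_2$
for the probability distributions
\[
 \nu_1(s,t)=\frac{\beta(s)}{\lambda}\,\sigma(s,t),\qquad
 \nu_2(s,t)=\frac{\gamma(t)}{1-\lambda}\,\sigma(s,t),
\]
where a component of weight zero is ignored.

A non-negative matrix with row and column sums at most 1 is a convex
combination of partial permutation matrices; this is the substochastic form of
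Birkhoff's theorem \citep{mirsky59}. So there is a random matching $W$ between
rows and columns that contains $(s,t)$ with probability $\sigma(s,t)$. Almost
surely it covers every row with $\beta(s)>0$. Let $e(s,W)$ be the partner of
$s$ and $g(t,W)$ the partner of $t$, with arbitrary values if there is none.
This is a code for $\nu_1$ with error 0. Likewise, $W$ gives a reverse code
for $\nu_2$ with error 0.

By Lemma \ref{lem:code}, the distributions
$q_i(x_V)=\nu_i(x_A,x_C)\,p(x_b,x_d\mid x_A,x_C)$ lie in $\M(\G_m)$, and their
mixture is $p$.
\end{proof}

\subsection{Replacing the bit by a vote}

By Proposition \ref{prop:mix}, one binary latent variable seen by every vertex
would make the model saturated. The graph $\G_m$ has no such variable, but its
vertices can nearly agree on one by a majority vote. This is a familiar device
for collective coin flipping; see for example \citet{mossel05}.

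\begin{lem}\label{lem:vote}
Let $q_1,q_2\in\M(\G_m)$, on any standard Borel state-space, and let
$\lambda\in[0,1]$. Then there is $q\in\M(\G_m)$ with
$q\ge(1-\eps_m)\big(\lambda q_1+(1-\lambda)q_2\big)$.
\end{lem}

\begin{proof}
Take representations \eqref{eqn:sem} of $q_1$ and $q_2$ with independent
latent variables. To each of the $2m$ facets $V\setminus\{v\}$ attach an
independent Bernoulli$(\theta)$ vote, and let $N$ be the sum of the votes.
Each vertex uses its equation for $q_1$ if the votes that it sees sum to at
least $m$, and its equation for $q_2$ otherwise.

A vertex misses at most one vote. So all vertices use the first system if
$N>m$, and all use the second if $N<m$. The resulting distribution therefore
satisfies
\[
 q\ge P(N>m)\,q_1+P(N<m)\,q_2 .
\]
For every $\theta$ we have
$P(N=m)=\binom{2m}{m}\theta^m(1-\theta)^m\le\eps_m$. The ratio
$P(N>m)/P(N\ne m)$ moves continuously from 0 to 1 as $\theta$ does, so we can
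choose $\theta$ to make it equal to $\lambda$.
\end{proof}

\section{Distributions with three atoms}\label{sec:lower}

It remains to show that the error caused by voting cannot be avoided. We do
this for an arbitrary mDAG $\G$, by determining when it can generate all the
distributions on three given states. Superscripts and subscripts $j$ are read
modulo 3.

\subsection{An inequality}

\begin{lem}\label{lem:feas}
If some facet links $x^0$ and $x^1$, then every distribution on these two
states is in $\M(\G)$. If a facet $F$ links $x^0$ to both $x^1$ and $x^2$, and
a facet $F'$ links $x^1$ and $x^2$, then every distribution on the three
states is in $\M(\G)$.
\end{lem}

\begin{proof}
For the second claim, attach independent variables $B\in\{0,1\}$ to $F$ and
$B'\in\{1,2\}$ to $F'$. The product $J=BB'$ can be given any distribution on
$\{0,1,2\}$. It is enough to check that $x^J_v$ is determined by
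$x^J_{\pa(v)}$ and by those of $B,B'$ that $v$ sees, since this defines
equations \eqref{eqn:sem} whose solution is $x^J$.

Suppose that two values of $(B,B')$ give states $x^i$ and $x^j$ that agree on
$\pa(v)$ but differ at $v$. Then $v\in R(x^i,x^j)$. If $0\in\{i,j\}$, then
$v\in F$ and the two values of $B$ differ. Otherwise $v\in F'$ and the two
values of $B'$ differ. In both cases $v$ sees the difference. The first claim
follows from the same argument with $B'=1$.
\end{proof}

When no facet links two of the pairs, the latent variables fall into three
groups that behave approximately like the three sources of the triangle
network. We can then use the `spiral' argument by which \citet{wolfe19}
exclude the W distribution from the triangle. The approximation is controlled
by the next lemma, an isoperimetric bound of a kind that goes back to
\citet{margulis74}. A proof is given in Appendix \ref{sec:iso}.

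\begin{lem}\label{lem:iso}
Let a product of $n$ finite probability spaces be partitioned into sets $E$,
$E'$ and $Z$. Suppose that no point of $E$ differs from a point of $E'$ in
exactly one coordinate. Then $P(E)\,(1-P(E))\le2\sqrt n\,P(Z)$.
\end{lem}

\begin{prop}\label{prop:ineq}
Let $\G$ have $\ell$ facets, and let $x^0,x^1,x^2$ be distinct states such
that no facet links more than one of the three pairs. Then every $q\in\M(\G)$
satisfies
\begin{equation}\label{eqn:ineq}
 q(x^0)\,q(x^1)\,q(x^2)\le14\sqrt\ell\,\big(1-q(x^0)-q(x^1)-q(x^2)\big).
\end{equation}
The uniform distribution on the three states is at distance at least
$1/(400\sqrt\ell)$ from $\M(\G)$.
\end{prop}

\begin{proof}
By (F1) we may take the latent variables to be finite. Let
$E_j=\{X_V=x^j\}$, let $Z$ be the event that none of the $E_j$ occurs, and put
$z=P(Z)$.

For each facet there is an index $j$ such that the facet links $x^j$ to
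neither of the other two states. Choose one such index for each facet. This
partitions the facets into sets $I_0,I_1,I_2$, some possibly empty. Write
$\xi_j=(U_F)_{F\in I_j}$ and $\phi_j=P(E_j\mid\xi_{j+1},\xi_{j+2})$.

By Lemma \ref{lem:link}, changing one coordinate of $\xi_j$ cannot lead from
$E_j$ to $E_{j+1}\cup E_{j+2}$. Apply Lemma \ref{lem:iso} with $\xi_{j+1}$ and
$\xi_{j+2}$ held fixed, and then average, to get
\[
 \E[\phi_j(1-\phi_j)]\le2\sqrt{|I_j|}\;z .
\]
Let $Y_j=\one\{Q_j\le\phi_j\}$, where $Q_0,Q_1,Q_2$ are new independent
uniform variables. Then $\E Y_j=q(x^j)$, and
\begin{equation}\label{eqn:err}
 \sum_jP(Y_j\ne\one_{E_j})=\sum_j2\,\E[\phi_j(1-\phi_j)]\le4\sqrt{3\ell}\;z .
\end{equation}
From now on we regard $Q_j$ as part of $\xi_{j+1}$. The $\xi_j$ remain
independent, and $Y_j=Y_j(\xi_{j+1},\xi_{j+2})$.

Consider
\[
 D=\one\{Y_0=Y_1=Y_2=0\}+Y_0Y_1+Y_1Y_2+Y_2Y_0 .
\]
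Its value is $1,0,1,3$ when $Y_0+Y_1+Y_2$ is $0,1,2,3$ respectively. Outside
$Z$ exactly one $E_j$ occurs, so there $D$ is at most $\frac32$ times the
number of $j$ with $Y_j\ne\one_{E_j}$. Hence \eqref{eqn:err} gives
\begin{equation}\label{eqn:D}
 \E D\le3z+6\sqrt{3\ell}\;z\le14\sqrt\ell\;z .
\end{equation}

Next let $(\xi_0',\xi_1',\xi_2')$ be an independent copy of
$(\xi_0,\xi_1,\xi_2)$. The three events $\{Y_j(\xi_{j+1},\xi'_{j+2})=1\}$
involve disjoint sets of variables, so they all occur with probability
$\prod_jq(x^j)$. When they do, either $Y_j(\xi_{j+1},\xi_{j+2})=0$ for every
$j$, or for some $j$ we have
\[
 Y_j(\xi_{j+1},\xi_{j+2})=Y_{j+1}(\xi_{j+2},\xi_j')=1 .
\]
This last event has probability $\E[Y_jY_{j+1}]$, because
$(\xi_j',\xi_{j+1},\xi_{j+2})$ is distributed like
$(\xi_j,\xi_{j+1},\xi_{j+2})$. So $\prod_jq(x^j)\le\E D$, and
\eqref{eqn:ineq} follows from \eqref{eqn:D}.

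Finally, let $q$ be at distance $\delta$ from the uniform distribution on the
three states, and put $\delta_j=\max\{\frac13-q(x^j),0\}$. Then
$\sum_j\delta_j=\delta$ and $z\le\delta$, so
\[
 \frac{1-3\delta}{27}\le\prod_j\Big(\frac13-\delta_j\Big)\le14\sqrt\ell\;\delta .
\]
Thus $\delta\ge1/(378\sqrt\ell+3)\ge1/(400\sqrt\ell)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every pair of vertices of $\G_m$ is a face, so (i) follows from (F2). Part
(ii) follows from Proposition \ref{prop:mix} and Lemma \ref{lem:vote}. The
bound in (iii) is Proposition \ref{prop:ineq}, applied to Example
\ref{exm:three} with $\ell=2m+1$. A DAG model is the set of zeros, within the
simplex, of finitely many polynomials. If it has non-empty interior then it is
saturated, so it cannot equal $\M(\G_m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
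Point masses always lie in $\M(\G)$, so the excluded distribution has two or
three atoms. Suppose that two of them, $x$ and $y$, are not linked by any
facet. By (F1) and Lemmas \ref{lem:link} and \ref{lem:iso}, every $q\in\M(\G)$
satisfies
\[
 q(x)(1-q(x))\le2\sqrt\ell\,(1-q(x)-q(y)).
\]
If $q$ is at distance $\delta$ from the uniform distribution on $\{x,y\}$,
this gives $\frac14-\delta^2\le2\sqrt\ell\,\delta$, and so
$\delta\ge1/(12\sqrt\ell)$.

Otherwise every pair of atoms is linked. By Lemma \ref{lem:feas} there are
then three atoms, and no facet links two of the pairs. Proposition
\ref{prop:ineq} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Fix $m$. Let $\G^{(k)}$ consist of $k$ copies of $\G_m$ on vertex sets
$V_1,\dots,V_k$, together with all the directed edges from $V_i$ to $V_{i'}$
for $i<i'$. Write $x_{<i}$ for the values on $V_1\cup\dots\cup V_{i-1}$. Then
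$q\in\M(\G^{(k)})$ if and only if
\begin{equation}\label{eqn:series}
 q(x)=\prod_{i=1}^kq_i(x_{V_i}\mid x_{<i}),\qquad\text{with every }
 q_i(\cdot\mid x_{<i})\in\M(\G_m).
\end{equation}
For necessity, the latent variables of $V_i$ are independent of $X_{<i}$, and
substituting $x_{<i}$ into the equations for $V_i$ leaves a system for $\G_m$.
For sufficiency, use an independent system on $V_i$ for each value of
$x_{<i}$. The positive distributions whose factors all lie in the interior of
$\M(\G_m)$ form a non-empty open set, so $\G^{(k)}$ has no equality
constraints.

Let $\Delta_k=\Delta(\G^{(k)})$ and $\Delta_0=0$. We can approximate the
margin on the first $k-1$ copies, and then each conditional distribution on
the last copy. This gives $\Delta_k\le\Delta_{k-1}+\eps_m$.

Now let $p$ be the distribution in Theorem \ref{thm:main}(iii), at distance
$\delta>0$ from $\M(\G_m)$. Recall the standard inequalities
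\[
 1-\|p-q\|\le\sum_x\sqrt{p(x)q(x)}\le\sqrt{1-\|p-q\|^2},
\]
valid for any two distributions. For $q$ as in \eqref{eqn:series}, sum
$\sqrt{p^{\otimes k}(x)q(x)}$ over $x_{V_k},\dots,x_{V_1}$ in that order. Each
step contributes a factor of at most $\sqrt{1-\delta^2}$, so
$\Delta_k\ge1-(1-\delta^2)^{k/2}\to1$.

For $c\in(0,1)$, the first $k$ with $\Delta_k\ge c$ therefore exists, and it
has $\Delta_k\le c+\eps_m$. Since $m$ was arbitrary, the result follows.
\end{proof}

The results of Section \ref{sec:upper} limit three common ways of detecting an
inequality constraint. In particular, (i) below shows that raising the power
of a test from a fixed level to any larger constant takes at least order
$\sqrt m$ observations, whatever the alternative. Part (iii) is analogous to
the result of \citet{weilenmann16} for line-like graphs, which do have
equality constraints.

\begin{cor}
The following hold for $\G_m$ with finite state-spaces.
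\begin{enumerate}[(i)]
\item A level $\alpha$ test of $\M(\G_m)$, based on $N$ independent and
identically distributed observations, has power at most
$\alpha(1-\eps_m)^{-N}$ against every alternative.
\item For every data set of size $N$, the supremum of the log-likelihood over
$\M(\G_m)$ is within $-N\log(1-\eps_m)$ of its supremum over all
distributions.
\item If an entropy inequality $\sum_{J\subseteq V}c_JH(X_J)\ge0$ holds on
$\M(\G_m)$ for all finite state-spaces, then it holds for all finite
distributions.
\end{enumerate}
\end{cor}

\begin{proof}
If $q\ge(1-\eps_m)p$, then $q^{\otimes N}\ge(1-\eps_m)^Np^{\otimes N}$. Taking
$p$ to be the alternative gives (i), and taking it to be the empirical
distribution gives (ii).

For (iii), regard $p^{\otimes N}$ as a distribution on $\prod_v\X_v^N$, and
write it as a mixture of two members of $\M(\G_m)$. Each marginal entropy of
the mixture is within $\log2$ of the corresponding weighted average for the
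two components. So $N\sum_Jc_JH_p(X_J)\ge-\log2\cdot\sum_J|c_J|$, and we let
$N\to\infty$.
\end{proof}

\section{Extension to the continuous case}\label{sec:cont}

A general probability measure is not a total variation limit of discrete ones.
So Theorem \ref{thm:main} leaves open the possibility that the constraints of
$\G_m$ become strong for continuous variables, perhaps with a singular joint
distribution. This does not happen.

\begin{thm}\label{thm:cont}
Let each $\X_v$ be a standard Borel space. Then every probability measure on
$\X_V$ is within total variation distance $(7+\log_2m)/\sqrt m$ of $\M(\G_m)$.
\end{thm}

The optimization in Proposition \ref{prop:mix} is replaced by the following
approximate decomposition, which is proved in Appendix \ref{sec:borel}.

\begin{prop}\label{prop:borel}
Let $\nu$ be a probability measure on a product of two standard Borel spaces,
and let $m\ge1$. Then $\nu$ is a mixture $\sum_i\lambda_i\nu_i$ of at most
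$2m+2$ probability measures, where $\nu_i$ has a code or a reverse code with
error $\eta_i$, and $\sum_i\lambda_i\eta_i\le4/\sqrt m$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Given $p$, apply Proposition \ref{prop:borel} to the distribution of
$(X_A,X_C)$. Extend each component using the conditional distribution of
$(X_b,X_d)$ under $p$. By Lemma \ref{lem:code}, $p$ is within $4/\sqrt m$ of a
mixture $\bar q$ of at most $2^r$ members of $\M(\G_m)$, where
$r=\lceil\log_2(2m+2)\rceil\le3+\log_2m$. Combining these in pairs by Lemma
\ref{lem:vote}, for $r$ rounds, gives $q\in\M(\G_m)$ with
$q\ge(1-\eps_m)^r\bar q$. Hence $\|p-q\|\le4/\sqrt m+r\eps_m$.
\end{proof}

We do not know whether the logarithm is necessary. We also do not know whether
a positive gap can have smaller order than $\ell^{-1/2}$. By Theorem
\ref{thm:lower}, this would require unsaturated models that contain every
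distribution with at most three atoms.

\appendix

\section{The isoperimetric bound}\label{sec:iso}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
The case $n=0$ is trivial. Let $f=\one_E$, let $\mathcal F_i$ be generated by
the first $i$ coordinates, and put
$D_i=\E[f\mid\mathcal F_i]-\E[f\mid\mathcal F_{i-1}]$. Let $\tau$ be the first
$i$ with $D_1^2+\dots+D_i^2\ge1$, or $n$ if there is none. Set
\[
 \tilde D_i=D_i\,\one\{i\le\tau\},\qquad w=\E\sum_i\tilde D_i^2 .
\]
Since $|D_i|\le1$, we always have $\sum_i\tilde D_i^2\le2$. Markov's
inequality gives $P(\tau<n)\le w$. By the orthogonality of martingale
differences,
\[
 \Var f=w+\E\Var(f\mid\mathcal F_\tau)\le w+\tfrac14P(\tau<n)\le\tfrac54w .
\]

Let $g_i$ be the indicator of the set of points that agree with some point of
$E$ outside coordinate $i$. It equals 1 on $E$ and 0 on $E'$, so
$|f-g_i|\le\one_Z$. The event $\{i\le\tau\}$ lies in $\mathcal F_{i-1}$, so
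$\tilde D_i$ has mean zero given all the coordinates other than $i$. As $g_i$
does not depend on coordinate $i$, we get $\E[g_i\tilde D_i]=0$. Also
$\E[f\tilde D_i]=\E\tilde D_i^2$. Therefore
\[
 w=\sum_i\E[(f-g_i)\tilde D_i]\le\E\Big[\one_Z\sum_i|\tilde D_i|\Big]
 \le\sqrt{2n}\,P(Z).
\]
The result follows because $\frac54\sqrt2<2$.
\end{proof}

\section{Codes on general state-spaces}\label{sec:borel}

A standard Borel space is isomorphic to a Borel subset of
$\{0,1\}^{\mathbb N}$, so we take $S$ and $T$ to be infinite binary strings.
Values of $e$ or $g$ outside the original spaces can be replaced by a fixed
point without increasing the error. We write $s|_n$ for the first $n$ digits
of $s$.

The first lemma is an approximate form of the phenomenon studied by
\citet{gunsilius21}.

\begin{lem}\label{lem:atomless}
Suppose that, under $\nu$, the conditional distribution of $T$ given $S$ is
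almost surely atomless. Then $\nu$ has a code with error $\eta$ for every
$\eta>0$.
\end{lem}

\begin{proof}
Let $0=n_0<n_1<\cdots$ be integers, chosen below. The key consists of an
independent fair bit $L(u)$ for each finite string $u$, together with
independent uniform variables for the random draws that follow.

Given $S=s$, we build $T'$ in stages. At stage $j$ its first $n_{j-1}$ digits
are known. Draw independent extensions $u$ of length $n_j$ from the
conditional distribution of $T|_{n_j}$, given $S=s$ and those digits. Accept
the first one for which $L(u)$ is the $j$th digit of $s$; if this never
happens, use the first draw. The decoder is $g(t,W)=(L(t|_{n_j}))_{j\ge1}$.

Compare this with an ideal procedure, in which each draw is accepted according
to a fresh fair coin. Acceptance is then independent of the draws, so the
ideal output $T$ satisfies $(S,T)\sim\nu$. The label of a string that has not
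been drawn before is a fresh fair coin. We can therefore couple the two
procedures so that they agree unless the ideal one draws the same string twice
in some stage. If there is no such repetition, then $(S,T',S')=(S,T,S)$.

Let $c_j$ be the probability that two conditionally independent copies of $T$,
given $(S,T|_{n_{j-1}})$, agree in their first $n_j$ digits. The ideal
procedure makes an $(i+1)$th draw at stage $j$ with probability $2^{-i}$. So
the probability of a repetition at that stage is at most
$\sum_{i\ge1}i\,2^{-i}c_j=2c_j$. For fixed $n_{j-1}$, the absence of atoms
implies that $c_j\to0$ as $n_j\to\infty$. Choose the $n_j$ in turn so that
$2c_j\le\eta\,2^{-j}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:borel}]
Fix regular conditional distributions under $\nu$, and put
\[
 k(s,t)=P(T=t\mid S=s),\qquad k'(s,t)=P(S=s\mid T=t).
\]
These functions are Borel, being limits of probabilities of cylinder sets.
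Partition the space into
\[
 \{k=0\},\qquad\{k>0,\ k'=0\},\qquad E=\{0<k\le k'\},\qquad E'=\{0<k'<k\}.
\]
The components $\nu_i$ are obtained by conditioning $\nu$ on the first two
sets, and on $m$ pieces of each of $E$ and $E'$. Null sets are discarded.

Conditionally on the first set, $T$ is atomless given $S$. Conditionally on
the second, $S$ is atomless given $T$. By Lemma \ref{lem:atomless}, these two
components have respectively a code and a reverse code with arbitrarily small
error.

Now consider $E$. Let $\rho(s)=P((S,T)\in E\mid S=s)$ and $\theta=1/\sqrt m$.
Given $S=s$ and $(S,T)\in E$, the variable $T$ is discrete, with mass function
$k(s,t)\one_E(s,t)/\rho(s)$. Let $\psi(s,\cdot)$ be a map, jointly measurable
in its two arguments, that turns a uniform variable into a draw from this
distribution.

Fix $\zeta>0$ and an integer $n$. Give each string $u$ of length $n$ a colour
$\chi(u)\in\{1,\dots,m\}$, and let the $i$th piece be
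$E\cap\{\chi(s|_n)=i\}$. The key is a family of independent uniform variables
$W_u$, one for each such string, and the encoder is
$e(s,W)=\psi(s,W_{s|_n})$. On every piece $(S,T')$ has exactly the required
distribution, so the error is at most the probability that $S'\ne S$.

To decode, use the list
\[
 \Lambda(t)=\{s':(s',t)\in E,\ \rho(s')\ge\theta,\ k'(s',t)\ge\zeta\},
\]
which has at most $1/\zeta$ members. On piece $i$, let $g(t,W)$ be the
lexicographically first $s'\in\Lambda(t)$ with $\chi(s'|_n)=i$ and
$e(s',W)=t$, or a fixed string if there is none. This map is Borel, because a
Borel set with countable sections is a countable union of graphs of Borel
functions \citep[Theorem 18.10]{kechris95}.

We bound the sum over the $m$ pieces of the failure probabilities, weighted by
their masses under $\nu$. With $S=s$ and $T'=t$, decoding can fail only in the
following cases.
\begin{enumerate}[(a)]
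\item $\rho(s)<\theta$. This has mass
$\E[\rho(S)\one\{\rho(S)<\theta\}]\le\theta$.
\item $k'(s,t)<\zeta$. Since $k'>0$ on $E$, this mass tends to 0 with $\zeta$.
\item Some $s'\in\Lambda(t)$ has $s'\ne s$ and $s'|_n=s|_n$. For fixed $\zeta$
the list is finite, so this mass tends to 0 as $n\to\infty$.
\item Some $s'\in\Lambda(t)$ has $s'|_n\ne s|_n$, $\chi(s'|_n)=\chi(s|_n)$ and
$e(s',W)=t$.
\end{enumerate}
The masses of (a)--(c) do not depend on $\chi$. For (d), choose the colours
independently and uniformly at random. Condition on $s$ and $W_{s|_n}$, which
determine $t$. The probability of (d), over $\chi$ and the rest of the key, is
at most
\[
 \sum_{s'\in\Lambda(t)}\frac1m\cdot\frac{k(s',t)}{\rho(s')}
 \le\frac1{m\theta}\sum_{s'\in\Lambda(t)}k'(s',t)\le\frac1{\sqrt m},
\]
where we used $k\le k'$ on $E$. So there is a fixed colouring for which (d)
has mass at most $\nu(E)/\sqrt m$.

The pieces of $E$ thus contribute at most $(1+\nu(E))/\sqrt m$ to
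$\sum_i\lambda_i\eta_i$, apart from terms that can be made arbitrarily small.
Exchanging $S$ and $T$ gives reverse codes on $m$ pieces of $E'$, with the
corresponding bound $(1+\nu(E'))/\sqrt m$. These two bounds add up to at most
$3/\sqrt m$, and we can make all the remaining terms add up to at most
$1/\sqrt m$.
\end{proof}

\end{document}
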